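# The Curveball algorithm mixes in $n^2\min(n,m)$ trades, up to logarithmic factors, for all row sums and column sums

Claude

*Autonomous unpublished manuscript*

The Curveball algorithm randomizes an $n\times m$ binary matrix while preserving its row sums and column sums. Carstens proved that it converges to the uniform distribution. Fu, Qin and Wang recently determined its worst-case spectral gap, which gives a mixing time of $O(n^3m)$ trades. We prove that $O(n^2\min(n,m)\log^8(nm))$ trades suffice, for all feasible row sums and column sums and from every initial matrix. In particular, the mixing time is polylogarithmic in the number of columns. If all rows trade simultaneously along a random matching, $O(n^2\log^8(nm))$ rounds suffice. For $n\ge3$ and large $m$, some row sums and column sums require order $n^2\log m$ trades.

## I. INTRODUCTION

Random binary matrices with fixed row sums and column sums serve as null models in ecology, psychometrics and network science. They are usually generated by a Markov chain started at the observed matrix. The switching method changes one $2\times2$ checkerboard per step. The Curveball algorithm [1], which also appears in Ref. [2], resamples two entire rows per step. Carstens [3] proved that it converges to the uniform distribution, but gave no bound on the number of steps needed.

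Kannan, Tetali and Vempala [4] conjectured that the switching method mixes in polynomial time. This was established for many families of row sums and column sums [5], with sharp functional inequalities for sparse regular matrices [6]. Polynomial bounds transfer to the Curveball algorithm by the comparison of Carstens and Kleer [7].

Fu, Qin and Wang [8] settled the conjecture for binary matrices. They showed that the Curveball chain on $n$ rows has spectral gap at least $\binom n2^{-1}$, which is optimal. The resulting mixing time bound is $O(n^2\log|\Omega|)$, where $\Omega$ is the state space. For dense $n\times m$ matrices this is of order $n^3m$. It is the best published bound for general row sums and column sums that we know of.

In this paper we bound the decay of relative entropy and obtain a mixing time of
$$O\big(n^2\min(n,m)\log^8(nm)\big)$$
trades. Up to logarithms, this improves the worst-case bound by a factor $\max(n,m)$. No regularity, density or stability assumption is made.

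The proof repeatedly splits the matrix in two. Recursions of this type are familiar for conservative spin systems [9,10]. The main difficulty is to bound the entropy carried by the row sums of one half when the matrix is far from typical. We do this by comparison with independent columns, a variant of Barvinok's maximum entropy model [11], using a coefficient bound of Gurvits [12]. Our union bounds with a variance penalty resemble those used in statistical learning [13].

Section II proves the mixing time bound. Section III extends the argument to global trades. Section IV gives the lower bound, and Sec. V concludes.

## II. THE CURVEBALL ALGORITHM

Let $\Omega\neq\emptyset$ be the set of binary $n\times m$ matrices with row sums $r_i$ and column sums $c_k$, and let $\mu$ be uniform on $\Omega$. For a pair of rows $e$, write $X_{-e}$ for the remaining rows of $X$. We use two known theorems.

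**Theorem II.1** (Fu, Qin and Wang [8, Lemma 4.1 and Theorem 5.1]). For all feasible row sums and column sums and every $g:\Omega\to\mathbb R$,
$$\operatorname{Var}_\mu g\le\sum_e\mathbb E_\mu\operatorname{Var}_\mu(g\mid X_{-e}).$$

**Theorem II.2** (Gurvits [12]; see also [14, Theorem 2.7]). Let $p(x_1,\dots,x_n)$ be a real stable polynomial with nonnegative coefficients and degree at most $m$ in each variable. Then the coefficient of $x^u$ is at least $(m+1)^{-n}\inf_{x>0}p(x)/x^u$.

The cited bound has a factor $\binom m{u_i}(u_i/m)^{u_i}(1-u_i/m)^{m-u_i}\ge(m+1)^{-1}$ for each variable. We apply it to products of elementary symmetric polynomials, which are real stable.

Throughout, $C$ denotes an absolute constant that may change between occurrences. We fix an integer $N\ge nm$ that exceeds a sufficiently large absolute constant $N_0$, and put
$$L=\log N,\qquad\Lambda=\lceil4L\rceil,\qquad\delta=N^{-5}.$$

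### A. Description of the Curveball algorithm

A *trade* on the pair $e$ replaces $X$ by a uniformly random element of $\Omega$ that agrees with $X$ outside $e$ [3, Lemma II.2]. Let $P_e$ be its transition matrix. The Curveball algorithm chooses $e$ uniformly, so its transition matrix $P$ is the average of the $P_e$. The mixing time $t_{\rm mix}$ is the least $t$ such that $P^t(X,\cdot)$ is within total variation distance $1/4$ of $\mu$ for every $X\in\Omega$.

Write $D(\cdot\|\cdot)$ for relative entropy. For a distribution $\nu$ on $\Omega$, set
$$D(\nu)=D(\nu\|\mu),\qquad D_e(\nu)=D(\nu)-D(\nu P_e),\qquad\Phi(\nu)=\sum_eD_e(\nu).$$
By the chain rule, $D_e(\nu)$ is the conditional relative entropy of $\nu$ with respect to $\mu$ given $X_{-e}$. By convexity,
$$D(\nu P)\le D(\nu)-\tbinom n2^{-1}\Phi(\nu).\tag{1}$$

Let $f=\nu/\mu$. The variance of the square root of a density is at most its entropy. Theorem II.1 therefore gives
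$$\mathbb E_\mu(\sqrt f-1)^2\le2\operatorname{Var}_\mu\sqrt f\le2\Phi(\nu).\tag{2}$$

We also use the following form of the entropy inequality. Suppose that finitely many functions $V_a$ satisfy $\mathbb E_\rho e^{V_a}\le1$ under a distribution $\rho$, and that numbers $\lambda_a$ satisfy $\sum_ae^{-\lambda_a}\le\delta$. Then $T=\max_a(V_a-\lambda_a)_+$ has $\mathbb E_\rho e^T\le1+\delta$, so
$$\mathbb E_\nu T\le D(\nu\|\rho)+\delta.\tag{3}$$
We call $V_a$ a *test* and $\lambda_a$ its *penalty*.

### B. Comparison to the switching method

Fix a family of disjoint pairs of columns. Consider a pair $(k,l)$ in the family with $c_k\ge c_l$. Choose a uniformly random injection from the rows with $(X_{ik},X_{il})=(0,1)$ into the rows with $(X_{ik},X_{il})=(1,0)$, independently for different pairs.

Each matched pair of rows $t=\{i<j\}$ forms a checkerboard in columns $k,l$, which we call a *link*. Its *orientation* $\sigma_t$ is $+1$ if $X_{ik}=1$ and $-1$ otherwise. Exactly $c_k-c_l$ rows of type $(1,0)$ are not matched, and we call them *left over*.

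Let $\mathcal F$ record the positions of all links and all entries outside the links. Then $X$ is determined by $\mathcal F$ and $\sigma$. We keep the names $\mu$ and $\nu$ for the distributions extended by these random choices. Switching a link preserves both $\Omega$ and the number of available injections. Hence, under $\mu$, the orientations are independent fair signs given $\mathcal F$.

**Lemma II.3.** Let $\nu'$ be obtained from $\nu$ by keeping $\mathcal F$ and replacing the orientations by independent fair signs. Then $D(\nu\|\nu')\le\Phi(\nu)$. The same holds if the links are built from a family of disjoint pairs of rows.

*Proof.* In either construction the links occupy disjoint entries, and each lies in one pair of rows. Let $\sigma_e$ collect the orientations of the links in the pair $e$, and let $\sigma_{-e}$ collect the others. Tensorization of entropy for a product measure gives
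$$D(\nu\|\nu')\le\sum_e\mathbb E_\nu D\big(\nu(\sigma_e\mid\mathcal F,\sigma_{-e})\,\big\|\,\text{uniform}\big).$$
Given $X_{-e}$, the extended distributions have conditional relative entropy $D_e(\nu)$, because both are extended by the same rule. The data $(\mathcal F,\sigma_{-e})$ determine $X_{-e}$. By the chain rule, the term indexed by $e$ is at most $D_e(\nu)$. ■

### C. Comparison to independent columns

Order the rows and columns so that $r_1\ge\dots\ge r_n$ and $c_1\ge\dots\ge c_m$. We identify the column $X_k$ with the set of rows containing its ones. For $\alpha\in\mathbb R^n$, write $\alpha(S)=\sum_{i\in S}\alpha_i$ and define
$$Z_s(\alpha)=\sum_{|S|=s}e^{\alpha(S)},\qquad\ell_k(\alpha)=\log Z_{c_k}(\alpha)-\alpha(X_k).$$
Let $\pi^\alpha$ be the distribution under which the columns are independent and column $k$ is a $c_k$-set with probability $e^{-\ell_k(\alpha)}$.

Put $\ell_B=\sum_{k\in B}\ell_k$, and write $\ell$ for the sum over all columns. The value $\ell(\alpha)$ is the same for all $X\in\Omega$, so $\log|\Omega|\le\ell(\alpha)$. Let $\Omega_B$ be the set of matrices with the same row sums and column sums as the submatrix $X_B$ on the columns $B$. Theorem II.2 gives
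$$\log|\Omega_B|\ge\inf_\alpha\ell_B(\alpha)-n\log(m+1).\tag{4}$$

Let $\alpha^\downarrow_s$ be the $s$th largest coordinate of $\alpha$. The *level* of column $k$ is $\beta_k=\alpha^\downarrow_{\max(c_k,1)}$, so $\beta_1\le\dots\le\beta_m$. Let $G_k$ be a set of $c_k$ rows with the largest coordinates. Under $\pi^\alpha$, the probability that column $k$ equals $S$ is proportional to $e^{-d(S\triangle G_k)}$, where $d_i=|\alpha_i-\beta_k|$.

These weights are stable under truncation. If $\min(d_i,\Lambda)\le d_i'\le d_i$ for all $i$, then
$$\sum_{|S|=c_k}e^{-d'(S\triangle G_k)}\le(1-N^{-2})^{-1}\sum_{|S|=c_k}e^{-d(S\triangle G_k)}.\tag{5}$$
Indeed, suppose $S\triangle G_k$ contains a row with $d_i>\Lambda$. Remove from $S\triangle G_k$ this row and one row on the opposite side of $G_k$. This multiplies the term on the left by at least $e^\Lambda$, and the map is at most $n^2$-to-one. Such sets $S$ therefore contribute at most a fraction $N^{-2}$ of the left sum. All other terms are equal in the two sums.

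Call $\alpha$ *reduced* if its coordinates lie in $N^{-1}\mathbb Z$, $\min\alpha=0$, and every point of $[0,\max\alpha]$ is within distance $\Lambda$ of a level. There are at most $n$ distinct levels, so a reduced vector satisfies
$$\max\alpha\le2n\Lambda,\qquad\beta_1\le\Lambda,\qquad\beta_{k+1}-\beta_k\le2\Lambda,\qquad\beta_m\ge\max\alpha-\Lambda.\tag{6}$$
In particular, there are at most $e^{CnL}$ reduced vectors.

**Lemma II.4.** For every $X\in\Omega$ and every set of columns $B$, the minimum of $\ell_B$ over reduced vectors is at most $\inf_\alpha\ell_B(\alpha)+2$.

*Proof.* Rounding $\alpha$ down to $N^{-1}\mathbb Z$ changes $\ell_B$ by at most $nm/N\le1$. Next, let $\varphi$ be continuous, with slope one within distance $\Lambda$ of the levels and slope zero elsewhere. The vector with coordinates $\varphi(\alpha_i)-\varphi(\min\alpha)$ is reduced. For each column, its distances $d_i'$ lie between $\min(d_i,\Lambda)$ and $d_i$. By (5), each $\ell_k$ increases by at most $-\log(1-N^{-2})$. ■

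We measure the entries that lie far on the unlikely side of their level by
$$\tau(\alpha)=\sum_{i,k}\Big[X_{ik}(\beta_k-\alpha_i-\Lambda)_++(1-X_{ik})(\alpha_i-\beta_k-\Lambda)_+\Big].$$
Define $\bar\alpha_i=\beta_{\max(r_i,1)}$, which is nonincreasing in $i$. Let $\bar\tau(\alpha)$ be the same sum with $\alpha_i$ replaced by $\bar\alpha_i$ and $\Lambda$ by $2\Lambda$, the levels being unchanged.

**Lemma II.5.** Let $\alpha$ be reduced. Then $\mathbb E_{\pi^\alpha}e^{\tau(\alpha)/2}\le2$. Moreover, for every $X\in\Omega$,
$$\bar\tau(\alpha)\le\tau(\alpha),\qquad\|\alpha-\bar\alpha\|_2^2\le CL\big(nL+\tau(\alpha)\big).$$

*Proof.* For the first claim, apply (5) to each column with $d_i'=d_i-(d_i-\Lambda)_+/2$.

For the second claim, match the ones of row $i$ in columns $k>r_i$ with its zeros in columns $l\le r_i$. No other entry of the row contributes to $\bar\tau$. For a matched pair we have $\beta_l\le\bar\alpha_i\le\beta_k$. The pair contributes at most $(\beta_k-\beta_l-2\Lambda)_+$ to $\bar\tau$, and at least this amount to $\tau$.

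For the third claim, suppose $\alpha_i-\bar\alpha_i=d\ge12\Lambda$. Row $i$ has $m-r_i$ zeros and the levels are nondecreasing, so the row contributes at least $\sum_{k>r_i}(\alpha_i-\beta_k-\Lambda)_+$ to $\tau$. The interval $(\bar\alpha_i,\bar\alpha_i+d/2]$ contains at least $d/(12\Lambda)$ levels. They belong to columns $k>r_i$, and each gives a term of at least $d/3$. The contribution is thus at least $d^2/(36\Lambda)$.

If $\bar\alpha_i-\alpha_i\ge12\Lambda$, the same argument applies to the ones of row $i$ and the columns $k\le r_i$. Summing over the rows proves the claim. ■

### D. Splitting the matrix in two

Let $m$ be even, and pair the ordered columns as $(2q-1,2q)$ for $q=1,\dots,m/2$. Take independent fair signs $\omega_q$. Let $B$ contain column $2q-1$ if $\omega_q=1$, and column $2q$ otherwise. Let $u$ be the vector of row sums of $X_B$. For fixed $B$, write $\nu_u$ and $\mu_u$ for its distributions under $\nu$ and $\mu$.

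**Lemma II.6.** For every distribution $\nu$ on $\Omega$,
$$\mathbb E_\omega D(\nu_u\|\mu_u)\le\frac CL\,D(\nu)+CnL^6\,\Phi(\nu)+N^{-2}.$$
If $n$ is even and the rows are split in the same way, the same bound holds for the column sums of one half, with $CmL^6$ in place of $CnL^6$. In both cases $\Phi$ is the sum over pairs of rows.

*Proof.* We use $\Phi$ only through (2) and Lemma II.3. Both remain available when rows and columns are interchanged, so it suffices to prove the first statement.

*Step 1: reduction to a signed sum.* Put
$$J=-\log\mu_u(u)=\log|\Omega|-\log|\Omega_B|-\log|\Omega_{B^c}|.$$
Let $\alpha^\circ$ minimize $\ell$ among reduced vectors. Below, $\alpha$ ranges over reduced vectors, and
$$\xi(\alpha)=\ell(\alpha)-\ell(\alpha^\circ)\ge0.$$
By (4) and Lemma II.4,
$$\mu(X)\le e^{CnL+\xi(\alpha)}\pi^\alpha(X)\qquad(X\in\Omega).\tag{7}$$

Set $z_k=\ell_k(\alpha^\circ)-\ell_k(\alpha)$ and $\Delta(\alpha)=\sum_q\omega_q(z_{2q-1}-z_{2q})$. The sums of $z_k$ over $B$ and $B^c$ are $(\Delta-\xi)/2$ and $(-\Delta-\xi)/2$. Using $\log|\Omega|\le\ell(\alpha^\circ)$, and applying (4) and Lemma II.4 to both halves, we get
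$$J\le\max_\alpha\big(|\Delta(\alpha)|-\xi(\alpha)\big)+CnL.\tag{8}$$

Draw links for the pairs $(2q-1,2q)$, independently of $\omega$. Let $W_q$ be the set of left-over rows of pair $q$. Since the columns are ordered, $\sum_q|W_q|\le n$. Put $v=\alpha-\alpha^\circ$. For a link $t=\{i<j\}$ in the pair $q(t)$, put $a_t=v_i-v_j$. Then
$$\Delta(\alpha)=\sum_t\omega_{q(t)}\sigma_ta_t+\sum_q\omega_qw_q(\alpha)-\sum_q\omega_qw_q(\alpha^\circ),\tag{9}$$
where
$$w_q(\alpha)=\alpha(W_q)-\log\frac{Z_{c_{2q-1}}(\alpha)}{Z_{c_{2q}}(\alpha)}.$$

*Step 2: tests against $\mu$.* Let $R(\alpha)=\sum_t\min(a_t^2,|a_t|)$, and note that $R(\alpha)\le10\sum_t\log\cosh(a_t/2)$.

Let $z_{\rm odd}$ and $z_{\rm even}$ be the sums of $z_k$ over the odd and even columns. They add up to $-\xi$. Given $\mathcal F$, they equal constants plus $\frac12\sum_t\sigma_ta_t$ and minus $\frac12\sum_t\sigma_ta_t$, respectively. Therefore
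$$\mathbb E_\mu[e^{z_{\rm odd}}\mid\mathcal F]\;\mathbb E_\mu[e^{z_{\rm even}}\mid\mathcal F]=e^{-\xi}\prod_t\cosh^2(a_t/2).$$
Both $e^{z_{\rm odd}}$ and $e^{z_{\rm even}}$ have mean one under $\pi^{\alpha^\circ}$. The Cauchy–Schwarz inequality and (7) give
$$\mathbb E_\mu\prod_t\cosh(a_t/2)\le e^{CnL+\xi/2}.$$
By (7) and Lemma II.5, we also have $\mathbb E_\mu e^{\tau(\alpha)/2}\le e^{CnL+\xi}$.

Apply (3) to these two families of tests, with penalty $CnL$. We obtain $T_0\ge0$ with $\mathbb E_\nu T_0\le D(\nu)+\delta$ such that, simultaneously for all reduced $\alpha$,
$$R(\alpha)+\tau(\alpha)+\tau(\alpha^\circ)\le CU,\qquad\text{where }U=\xi(\alpha)+nL+T_0.\tag{10}$$
Lemma II.5 then gives
$$\|\alpha-\bar\alpha\|_2^2+\|\alpha^\circ-\bar\alpha^\circ\|_2^2\le CLU.\tag{11}$$

*Step 3: the links.* Fix $\omega$. For any vector $y$ determined by $\mathcal F$, the two functions
$$\pm L^{-1}\sum_t\omega_{q(t)}\sigma_ty_t-\tfrac12L^{-2}\sum_ty_t^2$$
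are tests for $\nu'$. We use two families of vectors $y$.

* For each reduced $\alpha$, take $y_t=\max(-1,\min(a_t,1))$, with penalty $CnL$.
* For disjoint sets of rows $S_1,S_2$, take $y_t=\mathbf 1[i\in S_1,j\in S_2]-\mathbf 1[j\in S_1,i\in S_2]$, with penalty $(b(S_1)+b(S_2))\log(2n)+CL$. Here $b(S)$ counts the indices $i<n$ for which exactly one of $i,i+1$ lies in $S$.

These penalties are admissible, since $\sum_S(2n)^{-b(S)}\le4$. By (3) and Lemma II.3 there is $T_1\ge0$ with $\mathbb E_\nu T_1\le\Phi(\nu)+\delta$ such that, for every vector $y$ above with penalty $\lambda$,
$$\Big|\sum_t\omega_{q(t)}\sigma_ty_t\Big|\le\frac1{2L}\sum_ty_t^2+L(\lambda+T_1).\tag{12}$$

Take $S_1=\{i:v_i>\theta+1\}$ and $S_2=\{i:v_i\le\theta\}$, and integrate over $\theta\in[\min v,\max v]$. This interval has length at most $4n\Lambda$. The integral of $y_t$ is $a_t$ minus its truncation to $[-1,1]$, and the integral of $y_t^2$ is $(|a_t|-1)_+$. The integral of $b(S_1)+b(S_2)$ is at most $2\operatorname{TV}(v)$, where $\operatorname{TV}(v)=\sum_i|v_{i+1}-v_i|$.

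Adding (12) for the truncated vector gives
$$\Big|\sum_t\omega_{q(t)}\sigma_ta_t\Big|\le\frac{R(\alpha)}{2L}+CL^2\operatorname{TV}(v)+CnL^3+CnL^2T_1.$$
The vectors $\bar\alpha$ and $\bar\alpha^\circ$ are monotone, so (6) and (11) give $\operatorname{TV}(v)\le CnL+C\sqrt{nLU}$. Since $\sqrt{nL^5U}\le U/L+nL^6$, we conclude from (10) that
$$\Big|\sum_t\omega_{q(t)}\sigma_ta_t\Big|\le C\big(U/L+nL^6+nL^2T_1\big).\tag{13}$$

*Step 4: neighboring columns.* Put $h=\lceil L^3\rceil$. Let $Y\ge0$ be the least number such that
$$|S\cap X_l|\le3|S\cap X_k|+Y,\qquad|S\setminus X_k|\le3|S\setminus X_l|+Y\tag{14}$$
for every interval of rows $S$ and all columns $k<l\le k+h$.

These pairs of columns can be divided into $2h$ families of disjoint pairs. Draw links for one such family, and consider either of the differences
$$|S\cap X_l|-3|S\cap X_k|,\qquad|S\setminus X_k|-3|S\setminus X_l|.$$
Rows outside the links contribute at most zero, because $c_k\ge c_l$. A link with both rows in $S$ contributes $-2$. A link with one row in $S$ contributes $1$ or $-3$, according to its orientation.

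Since $e^{1/2}+e^{-3/2}<2$, half of each difference is a test for the corresponding $\nu'$. Apply (3) with penalty $CL$ and Lemma II.3 to each family, and add the results. This gives $T_2\ge0$ with
$$Y\le CL+2T_2,\qquad\mathbb E_\nu T_2\le2h\big(\Phi(\nu)+\delta\big).\tag{15}$$

*Step 5: the left-over rows.* Condition on the sets $W_q$. By Hoeffding's inequality, with probability at least $1-\delta$ over $\omega$,
$$\Big(\sum_{q\in I}\omega_q|W_q\cap S|\Big)^2\le CL\sum_{q\in I}|W_q\cap S|^2\tag{16}$$
for all intervals $I$ of pairs and all intervals $S$ of rows. Assume that (16) holds.

We have $|\log(Z_s/Z_{s-1})-\alpha_s^\downarrow|\le\log n$. To see this, note that every $(s-1)$-set can be extended by a row with coordinate at least $\alpha_s^\downarrow$, and every $s$-set contains a row with coordinate at most $\alpha_s^\downarrow$. Both resulting maps are at most $n$-to-one.

For $c_{2q}<s\le c_{2q-1}$, the number $\alpha_s^\downarrow$ lies in $[\beta_{2q-1},\beta_{2q}]$. By (6), therefore,
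$$\sum_q\omega_qw_q(\alpha)=\sum_i\kappa_i(\alpha_i-\bar\alpha_i)+\sum_q\omega_q\sum_{i\in W_q}(\bar\alpha_i-\beta_{2q-1})+O(nL),\tag{17}$$
where $\kappa_i=\sum_{q:\,i\in W_q}\omega_q$. Taking $S=\{i\}$ in (16) gives $\sum_i\kappa_i^2\le CnL$. By (11), the first sum on the right of (17) has absolute value at most $C\sqrt{nL^2U}\le C(U/L+nL^3)$.

For the second sum, put $\Lambda'=(2h+4)\Lambda$. Truncating each $\bar\alpha_i-\beta_{2q-1}$ to $[-\Lambda',\Lambda']$ gives a total of absolute value at most $n\Lambda'\le CnL^4$. There remain a negative and a positive remainder. Up to sign, the negative one is
$$\int_0^{\max\alpha}\sum_{q\in I_\theta}\omega_q|W_q\cap S_\theta|\,d\theta,\tag{18}$$
where $S_\theta=\{i:\bar\alpha_i\le\theta\}$ and $I_\theta=\{q:\beta_{2q-1}>\theta+\Lambda'\}$. Both sets are intervals.

Define
$$M(\theta)=\sum_{k:\,\beta_k>\theta+2\Lambda}|S_\theta\cap X_k|,\qquad\text{so that}\quad\int_0^{\max\alpha}M(\theta)\,d\theta\le\bar\tau(\alpha).$$
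Since $W_q\subseteq X_{2q-1}$, we have $\sum_{q\in I_\theta}|W_q\cap S_\theta|\le M(\theta)$.

For $q\in I_\theta$, (6) shows that the $h$ columns preceding column $2q-1$ exist and have levels above $\theta+2\Lambda$. Averaging (14) over these columns gives
$$|W_q\cap S_\theta|\le3M(\theta)/h+Y.$$
By (16), the integrand in (18) has absolute value at most
$$\sqrt{CLM(3M/h+Y)}\le C(M/L+L^2Y).$$
Thus (18) has absolute value at most $C(\tau(\alpha)/L+nL^3Y)$, by (6) and Lemma II.5.

For the positive remainder, take $S_\theta=\{i:\bar\alpha_i\ge\theta\}$, $I_\theta=\{q:\beta_{2q-1}<\theta-\Lambda'\}$ and
$$M(\theta)=\sum_{k:\,\beta_k<\theta-2\Lambda}|S_\theta\setminus X_k|.$$
The set $W_q$ is disjoint from $X_{2q}$. By (6), for $q\in I_\theta$ the $h$ columns following column $2q$ exist and have levels below $\theta-2\Lambda$. The second inequality in (14) then gives the same bound.

The whole of this step also applies to $\alpha^\circ$. By (10) and (15),
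$$\Big|\sum_q\omega_qw_q(\alpha)\Big|+\Big|\sum_q\omega_qw_q(\alpha^\circ)\Big|\le C\big(U/L+nL^4+nL^3T_2\big).\tag{19}$$

*Step 6: conclusion.* Insert (13) and (19) into (9). For $N_0$ large, the resulting term $C\xi/L$ is at most $\xi$. Hence (8) shows that, whenever (16) holds,
$$J\le A+C\big(T_0/L+nL^2T_1+nL^3T_2\big),\qquad A=CnL^6.$$
When (16) fails, we use $J\le\log|\Omega|\le N$. Taking expectations gives
$$\mathbb E_\omega\mathbb E_\nu(J-A)_+\le\frac CL\,D(\nu)+CnL^6\,\Phi(\nu)+N^{-2}.\tag{20}$$

Let $F=\nu_u/\mu_u$. Since $F\le e^J$,
$$D(\nu_u\|\mu_u)\le\mathbb E_\mu\big[F\log\min(F,e^A)-F+1\big]+\mathbb E_\nu(J-A)_+.$$
The bracket is at most $CA(\sqrt F-1)^2$, as one checks separately for $F\le4$ and $F>4$. Hellinger distance does not increase on passing to a marginal, so (2) bounds the first term by $CA\,\Phi(\nu)$. Together with (20), this proves the lemma. ■

### E. Proof of the mixing time bound

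**Lemma II.7.** For $n,m\ge2$, all feasible row sums and column sums, and every distribution $\nu$ on $\Omega$,
$$D(\nu)\le C\min(n,m)\log^7(nm)\,\Phi(\nu)+\tfrac1{16}.$$

*Proof.* Adding zero columns or zero rows changes neither $D$ nor $\Phi$. We take $N=\max(N_0,2nm)$ and keep it fixed throughout the recursion.

First add zero columns until their number is a power of two. Let $K_j$ and $\eta_j$ be constants such that $D\le K_j\Phi+\eta_j$ for all distributions on all state spaces with $n$ rows and $2^j$ columns. We may take $K_0=\eta_0=0$.

Split a matrix with $2^j$ columns as in Sec. II D. Under $\mu$, the two halves are independent and uniform given $u$. Let $\nu_1$ be the conditional distribution of $X_B$ given $u$, and let $\nu_2$ be that of $X_{B^c}$ given $X_B$. The chain rule gives
$$D(\nu)=D(\nu_u\|\mu_u)+\mathbb E_\nu D(\nu_1)+\mathbb E_\nu D(\nu_2).$$

We claim that
$$\mathbb E_\nu D_e(\nu_1)+\mathbb E_\nu D_e(\nu_2)\le D_e(\nu).\tag{21}$$
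To see this, condition on $X_{-e}$ and reveal $u$, $X_B$ and $X_{B^c}$ in turn. The third term of the chain rule is $\mathbb E_\nu D_e(\nu_2)$. In the second term, the reference distribution does not depend on the entries of $X_{-e}$ in $B^c$. By convexity, that term is at least $\mathbb E_\nu D_e(\nu_1)$. The first term is nonnegative, which proves (21).

By Lemma II.6, we may therefore take
$$K_j=\frac{K_{j-1}+CnL^6}{1-C/L},\qquad\eta_j=\frac{2\eta_{j-1}+N^{-2}}{1-C/L}.$$
Since $2^j\le N$, we have $j\le2L$. Thus $K_j\le CnL^7$ and $\eta_j\le C/N\le1/16$.

For the bound with $m$, add zero rows instead and split the rows. Define $\nu_1$ and $\nu_2$ in the same way, with the column sums of the first half in place of $u$. If $e$ lies in the first half, then $\mathbb E_\nu D_e(\nu_1)\le D_e(\nu)$ by convexity. If $e$ lies in the second half, then $\mathbb E_\nu D_e(\nu_2)=D_e(\nu)$. Hence $\mathbb E_\nu\Phi(\nu_1)+\mathbb E_\nu\Phi(\nu_2)\le\Phi(\nu)$. The second statement of Lemma II.6 gives the same recursion with $CmL^6$ in place of $CnL^6$. ■

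**Theorem II.8.** There is an absolute constant $C$ such that, for all $n,m\ge2$ and all feasible row sums and column sums, the Curveball algorithm satisfies
$$t_{\rm mix}\le Cn^2\min(n,m)\log^8(nm).$$

*Proof.* Let $K$ be the coefficient of $\Phi$ in Lemma II.7. By (1),
$$D(\nu P)-\tfrac1{16}\le\Big(1-\frac1{K\binom n2}\Big)\big(D(\nu)-\tfrac1{16}\big).$$
A point mass has $D=\log|\Omega|\le nm$. After $\lceil K\binom n2\log(16nm)\rceil$ trades we thus have $D\le1/8$. By Pinsker's inequality, the total variation distance is then at most $1/4$. ■

As usual, multiplying the number of trades by $\lceil\log_2(1/\epsilon)\rceil$ reduces the distance to $\epsilon$.

## III. MODIFYING THE CURVEBALL ALGORITHM

The Global Curveball algorithm [15,16] chooses a uniformly random perfect matching $\mathcal M$ of the rows and trades on all its pairs. If $n$ is odd, one row is left out. This is equivalent to adding a zero row, so we assume that $n$ is even. The matrices $P_e$ for disjoint pairs commute, and we write $P_{\mathcal M}=\prod_{e\in\mathcal M}P_e$.

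The next lemma uses the three-row identity of Refs. [8,17], retaining the terms that come from disjoint pairs.

**Lemma III.1.** For every $g:\Omega\to\mathbb R$,
$$\operatorname{Var}_\mu g\le(n-1)\,\mathbb E_{\mathcal M}\|g-P_{\mathcal M}g\|^2_{L^2(\mu)}.$$

*Proof.* The case $n=2$ is immediate, so let $n\ge4$. For a set $\mathcal E$ of pairs, put $H_{\mathcal E}=\sum_{e\in\mathcal E}(I-P_e)$, and write $H$ for the sum over all pairs. Let $H'$ be the sum of $(I-P_e)(I-P_{e'})$ over ordered disjoint pairs $e,e'$. It is positive semidefinite.

With $\mathcal E$ running over the triangles of rows,
$$H^2=H+H'+\sum_{\mathcal E}(H_{\mathcal E}^2-H_{\mathcal E}).$$
Each term of the last sum is positive semidefinite, by Theorem II.1 for three rows. Consequently,
$$\mathbb E H_{\mathcal M}=\frac H{n-1},\qquad\mathbb E H_{\mathcal M}^2=\frac H{n-1}+\frac{H'}{(n-1)(n-3)}\preceq\frac{H^2}{n-1}.$$
Since $P_{\mathcal M}H_{\mathcal M}=0$, every function $y$ satisfies
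$$\|g-P_{\mathcal M}g\|^2\ge2\langle g,H_{\mathcal M}y\rangle-\|H_{\mathcal M}y\|^2.$$
Choose $y$ with $Hy=g-\mathbb E_\mu g$ and average over $\mathcal M$. ■

**Theorem III.2.** For all $n,m\ge2$ and all feasible row sums and column sums, the Global Curveball algorithm has mixing time at most $Cn^2\log^8(nm)$.

*Proof.* Put $D_{\mathcal M}(\nu)=D(\nu)-D(\nu P_{\mathcal M})$ and $\Phi_G=(n-1)\mathbb E_{\mathcal M}D_{\mathcal M}$. Here $D_{\mathcal M}$ is the conditional relative entropy given the column sums of each pair of rows in $\mathcal M$. The recursion over columns used three properties of $\Phi$, and all three hold for $\Phi_G$.

First, (2) follows from Lemma III.1.

Second, for Lemma II.3, divide the pairs of rows into $n-1$ perfect matchings and group the links by matching. Switching the links in the group of $\mathcal M$ preserves the column sums of each pair in $\mathcal M$. That group therefore contributes at most $D_{\mathcal M}(\nu)$. Averaging over relabelings of the rows gives $D(\nu\|\nu')\le\Phi_G(\nu)$.

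Third, the proof of (21) applies to $D_{\mathcal M}$, with the column sums of the pairs in place of $X_{-e}$.

Hence $D\le Cn\log^7(nm)\,\Phi_G+1/16$. Each global trade decreases $D$ by at least $\Phi_G/(n-1)$, and we finish as in Theorem II.8. ■

## IV. A LOWER BOUND

**Theorem IV.1.** There are absolute constants $c>0$ and $m_0$ such that, for all $n\ge3$ and $m\ge m_0$, some row sums and column sums give the Curveball algorithm mixing time at least $cn^2\log m$.

*Proof.* Let $k=\lfloor m/3\rfloor$. Take three rows with sum $k$ and $3k$ columns with sum one, and let all other sums be zero. Let $Q_{ab}$ count the columns whose one is now in row $a$ and was initially in row $b$. Let $O$ be the $3\times3$ matrix with all entries $1/3$. We use the Frobenius norm.

Condition on the sequence of chosen pairs, and suppose that $j$ of them lie within the three nonzero rows. Each of these trades averages two rows of $Q$ and adds a centered error of mean square norm at most $2k$. Hence $\mathbb E\|Q-k\Pi\|^2\le2jk$, where $\Pi$ is a product of $j$ averaging matrices.

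On vectors with sum zero, the three averaging matrices are orthogonal projections onto lines that meet at $60^\circ$. It follows that $\|\Pi-O\|\ge2^{-j}$. If $j\le\frac14\log_2k$, then $\|Q-kO\|\ge k^{2/3}$ with probability $1-o(1)$. Under $\mu$ this event has probability $o(1)$, because $\mathbb E_\mu\|Q-kO\|^2\le3k$.

After at most $\frac1{48}\binom n2\log_2k$ trades, Markov's inequality gives $j\le\frac14\log_2k$ with probability at least $3/4$. The total variation distance is then at least $3/4-o(1)$. ■

## V. CONCLUSION

For all feasible row sums and column sums, and from every initial matrix, the Curveball algorithm mixes in $O(n^2\min(n,m)\log^8(nm))$ trades. With a fixed number of rows, the number of trades is polylogarithmic in $m$. By contrast, the switching method needs at least order $m$ steps in the example of Sec. IV, since a switch changes only two columns.

Our upper and lower bounds agree up to logarithmic factors when $\min(n,m)$ is at most polylogarithmic in $nm$. In general they differ by a factor $\min(n,m)$ and logarithms, and we have not closed this gap. The factor enters in Lemma II.6, where we pay for every row sum that the split reveals.
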